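\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\vect}{\mathtt{vec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ul}{\underline}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newtheorem{ass}{Condition}
\newtheorem{Thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Regression for matrix-valued data from three observations via linearized Kronecker factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
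\maketitle

\begin{abstract}
We consider the model $Y_i=\sum_{k=1}^d\beta_{1k}X_i\beta_{2k}^\top+E_i$ with $p_1\times p_2$ responses and $q_1\times q_2$ predictors. \citet{CT} bounded the error in estimating the singular values and singular subspaces of the rearranged coefficient when $n\gg q_1q_2$. We show that the sample size threshold is $q_1/q_2+q_2/q_1$ if the predictors are Gaussian and the stacked factors are well conditioned, which is the typical case when $p_j\ge 2dq_j$. For square predictors, three observations thus suffice however large the dimensions and the number of terms $d$ are, and two never do. Above the threshold, a polynomial-time algorithm termed KRO-LIN-FAC attains the minimax rate, with constants free of $d$ and under the weakest possible order of signal strength for subspace estimation. The main step is a dimension-free lower bound for the map $(A,H)\mapsto(AX_i-X_iH)_{i\le n}$ that holds down to the threshold.
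\end{abstract}

\section{Introduction}
In imaging, electroencephalography and econometrics, one observation is often a large matrix, and only a few independent observations are available. A single response then contains far more numbers than there are subjects. It is natural to ask how many subjects a regression model for such data really needs.

For predictors $X_i\in\R^{q_1\times q_2}$ and responses $Y_i\in\R^{p_1\times p_2}$, we study this question in the bi-linear model
\begin{equation}\label{eq:model}
Y_i=\sum_{k=1}^d\beta_{1k}X_i\beta_{2k}^\top+E_i,\qquad i=1,\dots,n,
\end{equation}
whose coefficient is $\nu=\sum_k\beta_{2k}\otimes\beta_{1k}$. See \citet{DC} for the case $d=1$. The rearrangement of \citet{VP} turns $\nu$ into a matrix $R(\nu)$ of rank $d$. The KRO-PRO-FAC algorithm of \citet{CT} rearranges the least squares estimate and truncates its SVD. Suppose that $p_1\asymp p_2\asymp p$, that $q_1\asymp q_2\asymp q$, that $d$ is fixed and that the nonzero singular values of $R(\nu)$ are of order $p$. Their Theorem~1 then bounds the error in the singular values by $O(q^2\sqrt{p/n})$ and the $\sin$-$\Theta$ error by $O(q^2/\sqrt{np})$. It assumes $n\gg q_1q_2$, and the estimate is not defined for $n<q_1q_2$.

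The other guarantees that we know of also need a growing sample. \citet{BB} treat $d=1$ with an orthogonal design. \citet{ZFZW} allow heavy tails and sparse factors, with a sample size that grows with the sparsity level. Each entry of $Y_i$ follows a trace regression of rank at most $d$, so the results of \citet{CP} apply to Gaussian predictors once $n\gtrsim d(q_1+q_2)$.

In this paper we assume that the matrices $[\beta_{j1},\dots,\beta_{jd}]$, $j=1,2$, are well conditioned. For Gaussian predictors we then replace $n\gg q_1q_2$ by
\begin{equation}\label{eq:threshold}
n\ge\frac{q_1}{q_2}+\frac{q_2}{q_1}+\eta,
\end{equation}
where $\eta>0$ is an arbitrary constant. In the scaling above, the two error bounds become $O(\sqrt{pq/n})$ and $O(\sqrt{q/(np)})$. The subspace rate is minimax, and below the threshold no design identifies $\nu$. We also cover fixed designs, for which we ask only that the design be well conditioned on Kronecker \emph{sums}. Section~\ref{sec:method} describes the algorithm and Section~\ref{sec:theory} states the results.

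The quantity $q_1/q_2+q_2/q_1$ is known as an algebraic threshold. Above it, the equations $AX_i=X_iH$ have only scalar solutions for generic $X_i$ \citep{Kac}. It also governs the existence of the maximum likelihood estimate of a Kronecker covariance \citep{ST,DM}. These results say nothing about stability under noise. Quantitative bounds come from quantum expanders \citep{Pisier,GJN,FORW,LY}. For our purpose they require $n$ to exceed a large constant, or else apply to unitary or orthogonal $X_i$ \citep{Hastings,BC}, for which the equations can be transposed. Theorem~\ref{thm:design} gives dimension-free stability for Gaussian $X_i$ throughout the range \eqref{eq:threshold}.

\section{Methodologies}\label{sec:method}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and we put $p=\max(p_1,p_2)$ and $q=\max(q_1,q_2)$. For a block row $F=[F_1,\dots,F_m]$ let $\ul F=[\vect(F_1),\dots,\vect(F_m)]$. If each block has $r$ columns, then $\ul Fc=\vect(F(c\otimes I_r))$. Hence the eigenvalues of $\ul F^\top\ul F$ lie between the extreme eigenvalues of $rF^\top F$.

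Let $B_j=[\beta_{j1},\dots,\beta_{jd}]$. The mean response at $X$ is $\nu(X)=B_1(I_d\otimes X)B_2^\top$, and
\[
R(\nu)=\ul B_2\ul B_1^\top=\cU\operatorname{diag}(\sigma_1,\dots,\sigma_d)\cV^\top,
\]
where the last expression is an SVD. Put $M=R(\nu)^\top$. For matrices $Z=(Z_1,\dots,Z_n)$ of a common size, define $\cC(Z)=n^{-1}\sum_iX_i\otimes Z_i$. Then
\begin{equation}\label{eq:adjoint}
\vect(F_1)^\top\cC(Z)\,\vect(F_2)=\frac1n\sum_i\langle Z_i,F_1X_iF_2^\top\rangle .
\end{equation}

\subsection{Linearization of the bi-linear model}
Suppose that $B_2$ has full column rank, and choose $G$ with $B_2^\top G=e_k\otimes I_{q_2}$. Then $F=\beta_{1k}$ satisfies
\begin{equation}\label{eq:linear}
\nu(X_i)G=FX_i,\qquad i=1,\dots,n.
\end{equation}
These equations are linear in $(F,G)$. Conversely, write $F=\sum_k\beta_{1k}A_k+F_\perp$ with $B_1^\top F_\perp=0$, and put $H_k=\beta_{2k}^\top G$. Then
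\begin{equation}\label{eq:split}
\nu(X)G-FX=\sum_k\beta_{1k}(XH_k-A_kX)-F_\perp X .
\end{equation}
If $B_1$ also has full column rank, then \eqref{eq:linear} splits into $F_\perp X_i=0$ and $d$ separate copies of the system $AX_i=X_iH$. When that system has only scalar solutions, $F$ must be a linear combination of the $\beta_{1k}$. This is why $d$ does not enter the sample size. Linearizing a bi-linear problem by inverting one factor is a known device in self-calibration; see \citet{LS}.

\subsection{Pilot subspaces}
To exclude the solution $F=0$ we need a rough estimate of $\cV$. We use two.

The first follows the subspace method for blind identification of \citet{MDCM}. Stack the responses vertically as $\mathbf Y=[Y_1;\dots;Y_n]$, and let $\hat\Pi$ project onto the $dq_2$ leading left singular vectors of $\mathbf Y$. Define
\[
\hat\cT(F)=(nq_2)^{-1/2}(I-\hat\Pi)[FX_1;\dots;FX_n],\qquad F\in\R^{p_1\times q_1}.
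\]
The columns of $\tilde\cV_{1}$ are orthonormal eigenvectors of $\hat\cT^\top\hat\cT$ for its $d$ smallest eigenvalues.

The second pilot $\tilde\cV_{2}$ consists of the $d$ leading left singular vectors of $\cC(Y)$. It is needed only when $n$ is large and the signal is weak.

\subsection{KRO-LIN-FAC algorithm}
Given a pilot $\tilde\cV$ and $\lambda>0$, consider the convex program
\begin{equation}\label{eq:program}
\min_{F\in\R^{p_1\times dq_1},\ G\in\R^{p_2\times dq_2}}\ \Big\|\frac1n\sum_iX_i\otimes\{Y_iG-F(I_d\otimes X_i)\}\Big\|+\lambda\|G\|
\quad\text{subject to}\quad\tilde\cV^\top\ul F=I_d .
\end{equation}
The noisy $Y_i$ act as regressors here, so least squares would be biased. Instead we correlate the residuals with the predictors, as in the matrix Dantzig selector \citep{CP}, and allow an error proportional to $\|G\|$, as in \citet{RT}. The program is semidefinite and of polynomial size. Algorithm~\ref{algo} gives the full procedure.

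\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\{(X_i,Y_i)\}$, $d$ and $\lambda$}
\KwOut{$\hat\cU$, $\hat\cV$, $\hat\nu$ and $\hat\sigma_1,\dots,\hat\sigma_d$}
Compute the pilots $\tilde\cV_1$ and $\tilde\cV_2$.\;
Solve \eqref{eq:program} for each pilot. Keep the solution $(\hat F,\hat G)$ with the smaller objective value.\;
Let $\hat\cV$ be an orthonormal basis for the column space of $\ul{\hat F}$.\;
Obtain $\hat\cU$ by applying Steps 1--3 to $\{(X_i^\top,Y_i^\top)\}$.\;
Put $J=\hat\cU^\top\ul{\hat G}/q_2$ and $R(\hat\nu)^\top=\ul{\hat F}J^{+}\hat\cU^\top$, where $J^+$ is the pseudo-inverse. Let $\hat\sigma_k$ be the singular values of $R(\hat\nu)$.
\caption{KRO-LIN-FAC (Kronecker linearized factorization)}\label{algo}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}
Fix $K\ge2$. We impose one condition each on the factors, the design and the noise.

\begin{ass}\label{c:factor}
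We have $K^{-1}\le q_1/q_2\le K$. For some $\sigma>0$, the coefficient $\nu$ has a factorization with $K^{-1}\sigma I\preceq q_jB_j^\top B_j\preceq K\sigma I$ for $j=1,2$.
\end{ass}

\begin{remark}
Condition~\ref{c:factor} implies $p_j\ge dq_j$ and $\sigma/K\le\sigma_k\le K\sigma$. When $p_j\ge2dq_j$, its second part holds with high probability for factors with independent standard normal entries, as used in the simulations of \citet{CT}. It is not a hypothesis of their theorem, but some such condition is unavoidable for small $n$. If $n<q_1$, there are unit vectors $u,v$ with $u^\top X_iv=0$ for all $i$. The factors $au^\top$ and $bv^\top$ then give zero mean responses for all $a$ and $b$.
\end{remark}

Let $A\ominus H=I_{q_2}\otimes A-H^\top\otimes I_{q_1}$ be the Kronecker sum that represents $X\mapsto AX-XH$.

\begin{ass}\label{c:design}
For all $A\in\R^{q_1\times q_1}$ and $H\in\R^{q_2\times q_2}$,
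\[
K^{-1}\|A\ominus H\|_F^2\le\frac1n\sum_i\|AX_i-X_iH\|_F^2\le K\|A\ominus H\|_F^2 .
\]
\end{ass}

This holds whenever the Gram matrix $n^{-1}\sum_i\vect(X_i)\vect(X_i)^\top$ has its eigenvalues in $[K^{-1},K]$. We shall see that it can also hold when that matrix has rank three.

\begin{ass}\label{c:noise}
Given the design, the $E_i$ have mean zero, and $\mathbb P(|\sum_i\langle E_i,Z_i\rangle|>u)\le2e^{-u^2/(2\tau^2)}$ for all $u>0$ and all fixed $Z$ with $\sum_i\|Z_i\|_F^2=1$.
\end{ass}

\begin{remark}\label{rem:noise}
The noise model of \citet{CT}, with covariance proxy $\operatorname{diag}(\Sigma_1,\dots,\Sigma_{p_2})$, satisfies Condition~\ref{c:noise} with $\tau^2\lesssim\max_k\|\Sigma_k\|$. Their bound is stated in terms of the largest diagonal entry of the $\Sigma_k$, and in that form it fails. Take $d=q_1=q_2=1$, $X_i=1$, $\beta_{11}=\beta_{21}=\mathbf 1\in\R^p$ and Gaussian noise with $\Sigma_k=I+\mathbf 1\mathbf 1^\top$. The average response is $\mathbf 1(\mathbf 1+g/\sqrt n)^\top+\Gamma/\sqrt n$, with $g$ and $\Gamma$ standard normal. Its leading right singular vector is within $O_P((np)^{-1/2})$ of the direction of $\mathbf 1+g/\sqrt n$. Its error is therefore of order $n^{-1/2}$ rather than $(np)^{-1/2}$. We compare with their theorem when $\max_k\|\Sigma_k\|$ is bounded.
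\end{remark}

Our first result is for a fixed design. Put
\[
\Delta=\frac1n\sum_iX_i\otimes X_i-\vect(I_{q_1})\vect(I_{q_2})^\top,\qquad\theta=\frac{\|\Delta\|}{\sqrt{q_1q_2}} .
\]

\begin{Thm}\label{thm:main}
Assume Conditions~\ref{c:factor}--\ref{c:noise}. There is a constant $C$, depending only on $K$, with the following property. Let $t\ge1$ and $\lambda\ge C\tau\sqrt{q(p+t)/n}$. Suppose that
\[
\text{(i)}\ \ \sigma\ge C\sqrt n\,\lambda\qquad\text{or}\qquad\text{(ii)}\ \ \sigma\ge C\lambda\ \text{ and }\ \theta\le1/C .
\]
Then, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:sin}
\max\{\|\sin\Theta(\cU,\hat\cU)\|_F,\ \|\sin\Theta(\cV,\hat\cV)\|_F\}\le C\sqrt d\,\lambda/\sigma .
\end{equation}
If also $\sigma\ge C\sqrt d\,\lambda$, then on the same event
\begin{equation}\label{eq:nu}
\max_k|\hat\sigma_k-\sigma_k|\le\|\hat\nu-\nu\|_F\le C\sqrt d\,\lambda .
\end{equation}
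\end{Thm}

The second result shows that Gaussian predictors satisfy Condition~\ref{c:design} down to the threshold.

\begin{Thm}\label{thm:design}
Let $0<\eta\le1$. Let the entries of $X_1,\dots,X_n$ be independent standard normal, with $\eta\le q_1/q_2\le1/\eta$ and $n$ satisfying \eqref{eq:threshold}.
\begin{enumerate}
\item[(a)] There are $K,C,c>0$, depending only on $\eta$, such that Condition~\ref{c:design} holds with probability at least $1-Ce^{-cq\sqrt n}$.
\item[(b)] For each $\theta_0>0$ there are $n_1,c>0$, depending only on $\eta$ and $\theta_0$, such that $\mathbb P(\theta>\theta_0)\le e^{-cq\sqrt n}$ for $n\ge n_1$.
\end{enumerate}
\end{Thm}

\begin{corollary}\label{cor}
Take the predictors of Theorem~\ref{thm:design}; for example, $q_1=q_2$ and any $n\ge3$. Assume Conditions~\ref{c:factor} and \ref{c:noise}. There are $C_0,C,c>0$, depending only on $K$ and $\eta$, such that the following holds for $\lambda=C_0\tau\sqrt{pq/n}$. If $n\sigma^2\ge C\tau^2pq$, then with probability at least $1-e^{-p}-Ce^{-cq\sqrt n}$,
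\[
\max\{\|\sin\Theta(\cU,\hat\cU)\|_F,\ \|\sin\Theta(\cV,\hat\cV)\|_F\}\le\frac{C\tau}{\sigma}\sqrt{\frac{dpq}{n}} .
\]
If $n\sigma^2\ge C\tau^2dpq$, then also $\max_k|\hat\sigma_k-\sigma_k|\le\|\hat\nu-\nu\|_F\le C\tau\sqrt{dpq/n}$.
\end{corollary}

The last result shows that the sample size, the rates for the subspaces and for $\nu$, and the order of the signal strength in the subspace bound cannot be improved.

\begin{Thm}\label{thm:lower}
(a) Suppose that $n<q_1/q_2+q_2/q_1-1/(q_1q_2)$, or that $n=2$ and $q_1=q_2\ge2$. Let the design be arbitrary and let $B_1,B_2$ have full column rank. Then there are factors arbitrarily close to $B_1,B_2$ whose coefficient $\nu'\ne\nu$ satisfies $\nu'(X_i)=\nu(X_i)$ for all $i$.

(b) Let the design satisfy Condition~\ref{c:design}, with $K^{-1}\le q_1/q_2\le K$ and $p_j\ge\max(2dq_j,32)$. Let the noise entries be independent $N(0,\tau^2)$, and put $r=\sqrt d\min\{1,\tau\sigma^{-1}\sqrt{p_1q_1/n}\}$. There is $c=c(K)>0$ such that all estimators satisfy
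\[
\sup_\nu\mathbb P\{\|\sin\Theta(\cV,\hat\cV)\|_F\ge cr\}\ge\tfrac12,\qquad
\sup_\nu\mathbb P\{\|\hat\nu-\nu\|_F\ge c\sigma r\}\ge\tfrac12 .
\]
The suprema are over Condition~\ref{c:factor} with $\sigma$ fixed. The same holds for $\cU$ with $p_2q_2$ in place of $p_1q_1$.
\end{Thm}

\begin{remark}
In the setting of \citet{CT}, $d$ and $\tau$ are bounded, $\sigma\asymp p$ and $q,\ln n\ll p$. Take $t=3\ln n$ and the smallest admissible $\lambda$. Then case (i) of Theorem~\ref{thm:main} applies, and with their probability $1-n^{-3}$ it replaces their factor $q_1q_2$ by $\sqrt q$. When the full Gram matrix is well conditioned, a standard net argument gives this rate for KRO-PRO-FAC itself, without Condition~\ref{c:factor}. What is new is that the rate persists, up to a constant, as $n$ falls from $q_1q_2$ to three. For bounded $n$, the first pilot alone attains the subspace rate in spectral norm, with no factor $\sqrt d$; see \eqref{eq:pilot}.
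\end{remark}

\section{Conclusion}
When the responses are large enough for the stacked factors to be well conditioned, the number of Gaussian observations needed in model \eqref{eq:model} depends only on the aspect ratio of the predictors. We mention three directions for further work. First, the constants in Theorem~\ref{thm:design} come from a limiting argument, and it would be useful to know their size and their dependence on $\eta$. Second, that proof uses normality, although the conclusion should hold for other designs with independent entries. Third, \eqref{eq:program} costs much more than one SVD, and we have not studied the algorithm numerically. A faster method with the same guarantee would be valuable.

\appendix
\section{Proofs of Stated Results}

\subsection{Proof of Theorem~\ref{thm:main}}
Taking $H=0$ or $A=0$ in Condition~\ref{c:design} gives
\begin{equation}\label{eq:marg}
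K^{-1}I\preceq\frac1{nq_2}\sum_iX_iX_i^\top\preceq KI,\qquad K^{-1}I\preceq\frac1{nq_1}\sum_iX_i^\top X_i\preceq KI .
\end{equation}
We use one perturbation bound. Let $S$ have rank $r$, least nonzero singular value $s_r(S)$ and column projection $\Pi$. Let $\hat\Pi$ project onto the $r$ leading left singular vectors of $S+Z$. Then $\|(I-\hat\Pi)S\|\le2\|Z\|$, so
\begin{equation}\label{eq:pert}
\|\hat\Pi-\Pi\|\le2\|Z\|/s_r(S).
\end{equation}
For a linear map $\delta$ on $\R^{q_1\times q_2}$, let $\|\delta\|_F$ be the Frobenius norm of its matrix. Equivalently, $\|\delta\|_F^2=\E\|\delta(X)\|_F^2$ for a standard normal $X$.

\begin{lemma}\label{lem:lin}
Let $F\in\R^{p_1\times mq_1}$, $G\in\R^{p_2\times mq_2}$ and $\delta(X)=\nu(X)G-F(I_m\otimes X)$. Then
\[
q_2\|M\ul G/q_2-\ul F\|_F^2\le\|\delta\|_F^2\le\frac{K^3}n\sum_i\|\delta(X_i)\|_F^2 .
\]
\end{lemma}
\begin{proof}
All three terms are additive over the blocks, so let $m=1$. The transposed rearrangement of $\delta$ is
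\[
\sum_k\vect(\beta_{1k})\vect(G^\top\beta_{2k})^\top-\vect(F)\vect(I_{q_2})^\top .
\]
It sends $\vect(I_{q_2})$ to $M\vect(G)-q_2\vect(F)$, which proves the first inequality. By \eqref{eq:split} and Condition~\ref{c:factor}, $\|\delta(X)\|_F^2$ lies between $K^{-1}\phi(X)$ and $K\phi(X)$, where
\[
\phi(X)=\frac\sigma{q_1}\sum_k\|A_kX-XH_k\|_F^2+\|F_\perp X\|_F^2 .
\]
Condition~\ref{c:design} and \eqref{eq:marg} give $n^{-1}\sum_i\phi(X_i)\ge K^{-1}\E\phi(X)$. The second inequality follows.
\end{proof}

\textbf{Step 1: Noise.} Talagrand's comparison inequality \citep[Section~8.6]{Ver} states that, under Condition~\ref{c:noise}, a bounded symmetric set $T$ of Gaussian width $w(T)$ satisfies
\[
\sup_{Z\in T}\sum_i\langle E_i,Z_i\rangle\le C\tau\{w(T)+\sqrt t\operatorname{rad}(T)\}
\]
with probability at least $1-e^{-t}/3$. Take $T=\{(F_1X_iF_2^\top/n)_i:\|F_1\|_F=\|F_2\|_F=1\}$. By \eqref{eq:adjoint} the supremum is $\|\cC(E)\|$, and by \eqref{eq:marg} the radius is at most $\sqrt{Kq/n}$.

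For the width we use \citet[Theorem~3.3]{HT}. Suppose that $\sum a_i^*a_i\preceq I$ and $\sum a_ia_i^*\preceq I$. Let $\Gamma_i$ be independent $p\times p$ matrices with independent complex normal entries of variance $1/p$, and put $S=\sum a_i\otimes\Gamma_i$. Then $\E\exp(uS^*S)\preceq\exp(4u+4u^2/p)I$ for $0\le u\le p/2$. Take $a_i=X_i/\sqrt{Knq}$ and $u=p/2$. Taking traces and using Jensen's inequality gives $\E\|S\|^2\le6+2\ln(pq)/p\le8$, since $q\le p$. Passing to real parts and to a submatrix yields $w(T)\le4\sqrt{Kpq/n}$.

The comparison inequality also bounds $\mathbf E=[E_1;\dots;E_n]$ and $\mathbf E'=[E_1^\top;\dots;E_n^\top]$, with radius $1$ and width at most $2\sqrt{np}$. Thus, with probability at least $1-e^{-t}$,
\[
\|\cC(E)\|\le\lambda,\qquad\max(\|\mathbf E\|,\|\mathbf E'\|)\le n\lambda/\sqrt q .
\]
We work on this event. The event and the hypotheses are invariant under transposition of the data.

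\textbf{Step 2: Pilots.} Let $\mathbf S=\mathbf Y-\mathbf E$. Then
\[
\mathbf S^\top\mathbf S=B_2\Big\{\sum_i(I_d\otimes X_i)^\top B_1^\top B_1(I_d\otimes X_i)\Big\}B_2^\top .
\]
By Condition~\ref{c:factor} and \eqref{eq:marg}, this matrix has rank $dq_2$ and its nonzero eigenvalues are at least $n\sigma^2/(K^3q_2)$. Define $\cT$ like $\hat\cT$, with the column projection of $\mathbf S$ in place of $\hat\Pi$. By \eqref{eq:marg} and \eqref{eq:pert}, $\|\hat\cT-\cT\|\le2K^2\sqrt n\lambda/\sigma$. Moreover,
\[
\|\cT(F)\|_F^2=\min_G\frac1{nq_2}\sum_i\|\nu(X_i)G-FX_i\|_F^2\ge K^{-3}\|(I-\cV\cV^\top)\vect(F)\|^2
\]
by Lemma~\ref{lem:lin}, and $\cT$ vanishes on the span of $\cV$ by \eqref{eq:linear}. Hence the $d$ smallest singular values of $\hat\cT$ are at most $\|\hat\cT-\cT\|$. Every unit $F$ in the span of $\tilde\cV_1$ therefore has $\|\cT(F)\|_F\le2\|\hat\cT-\cT\|$. It follows that
\begin{equation}\label{eq:pilot}
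\|\sin\Theta(\cV,\tilde\cV_1)\|\le4K^{7/2}\sqrt n\,\lambda/\sigma .
\end{equation}
For the second pilot,
\[
\cC(Y)-M=\sum_k(I_{q_1}\otimes\beta_{1k})\,\Delta\,(I_{q_2}\otimes\beta_{2k})^\top+\cC(E).
\]
The sum has norm at most $\|B_1\|\|\Delta\|\|B_2\|\le K\sigma\theta$. So $\|\sin\Theta(\cV,\tilde\cV_2)\|\le2K(K\theta+\lambda/\sigma)$ by \eqref{eq:pert}. Under (i) or (ii), one of the pilots, say $\tilde\cV$, thus satisfies $\|\sin\Theta(\cV,\tilde\cV)\|\le1/2$.

\textbf{Step 3: Subspaces.} Let $Q=(\tilde\cV^\top\ul B_1)^{-1}$, so that $\|Q\|\le2\sqrt{K/\sigma}$. Put
\[
F_0=B_1(Q\otimes I_{q_1}),\qquad G_0=B_2(B_2^\top B_2)^{-1}(Q\otimes I_{q_2}).
\]
This pair is feasible, $\nu(X)G_0=F_0(I_d\otimes X)$ for all $X$, and $\|G_0\|\le2K\sqrt{q_2}/\sigma$. For every $G$,
\[
\|\cC((E_iG)_i)\|=\|\cC(E)(I_{q_2}\otimes G)\|\le\lambda\|G\| .
\]
The objective value of $(\hat F,\hat G)$ is therefore at most $\omega=4K\lambda\sqrt{q_2}/\sigma$. Put $\delta(X)=\nu(X)\hat G-\hat F(I_d\otimes X)$. By the last display again,
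\[
\|\hat G\|\le4K\sqrt{q_2}/\sigma,\qquad\|\cC((\delta(X_i))_i)\|\le\omega .
\]
The map $\delta$ is a sum of $2d$ maps of the form $X\mapsto F_1XF_2^\top$. Its rearrangement thus has nuclear norm at most $\sqrt{2d}\|\delta\|_F$. By Lemma~\ref{lem:lin} and \eqref{eq:adjoint},
\[
K^{-3}\|\delta\|_F^2\le\frac1n\sum_i\|\delta(X_i)\|_F^2\le\omega\sqrt{2d}\,\|\delta\|_F .
\]
Using Lemma~\ref{lem:lin} once more,
\begin{equation}\label{eq:key}
\|M\ul{\hat G}/q_2-\ul{\hat F}\|_F\le\epsilon_0:=6K^4\sqrt d\,\lambda/\sigma .
\end{equation}
Whichever pilot was kept, the constraint forces every singular value of $\ul{\hat F}$ to be at least $1$. The columns of $M$ lie in the span of $\cV$, so $\|\sin\Theta(\cV,\hat\cV)\|_F\le\epsilon_0$. The same bound holds for $\hat\cU$ by transposition. This proves \eqref{eq:sin}.

\textbf{Step 4: Coefficient.} We have $\|M(I-\hat\cU\hat\cU^\top)\|_F\le K\sigma\epsilon_0$ and $\|\ul{\hat G}/q_2\|\le4K/\sigma$. So \eqref{eq:key} gives $\|M\hat\cU J-\ul{\hat F}\|_F\le5K^2\epsilon_0$. This is at most $1/2$ when $\sigma\ge C\sqrt d\lambda$. All singular values of $M\hat\cU J$ are then at least $1/2$, so $J$ is invertible and $\|J^{-1}\|\le2K\sigma$. Hence
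\[
\|\hat\nu-\nu\|_F\le\|(\ul{\hat F}-M\hat\cU J)J^{-1}\|_F+\|M(I-\hat\cU\hat\cU^\top)\|_F\le11K^3\sigma\epsilon_0 .
\]
Weyl's inequality completes the proof of \eqref{eq:nu}. \qed

\subsection{Proof of Theorem~\ref{thm:design}}
Large $n$ is handled by a moment bound. For fixed $n$ we first prove the required inequality in the free limit. We then transfer it to finite matrices, and finally extend the range of $q_1/q_2$ by a duality.

We use Wick products \citep[Chapter~3]{Janson}. For centered jointly Gaussian variables, $\wick{g_1\cdots g_k}$ is a sum over the partial pairings of the factors, in which each pair is replaced by minus its covariance. We extend this linearly and entrywise to matrices. The diagram formula states that the mean of a product of Wick products is a sum of products of covariances, taken over the complete pairings with no pair inside one Wick product. We also use that the singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ \citep{DS}.

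\textbf{Step 1: A moment comparison.} The next lemma is in the spirit of the Gaussian moment bounds of \citet{HT} and \citet{Pisier}.

\begin{lemma}\label{lem:mom}
Let $\Phi_1$ and $\Phi_2$ be the products of their $k$ and $l$ matrix arguments, some of which may be transposed. For a real array $c$ indexed by $\{1,\dots,n\}^{k+l}$, put
\begin{align*}
Z&=\sum_wc_w\wick{\Phi_1(X_{w_1},\dots,X_{w_k})\otimes\Phi_2(X_{w_{k+1}},\dots,X_{w_{k+l}})},\\
Z_0&=\wick{\Phi_1(X_1,\dots,X_1)}\otimes\wick{\Phi_2(X_1,\dots,X_1)} .
\end{align*}
Then $\E\tr(ZZ^\top)^N\le\|c\|_F^{2N}\,\E\tr(Z_0Z_0^\top)^N$ for every integer $N\ge1$.
\end{lemma}
\begin{proof}
By the diagram formula the left side is $\sum_\pi a_\pi b_\pi$, where $\pi$ runs over the pairings of the $2N(k+l)$ matrix factors with no pair inside one copy of $Z$. Here $b_\pi\ge0$ counts the row and column indices compatible with $\pi$, and $a_\pi$ is the contraction of $2N$ copies of $c$ along $\pi$. Merge these copies one at a time, summing over all indices that the new copy shares with the earlier ones. By the Cauchy--Schwarz inequality, each merger multiplies the Frobenius norm by at most $\|c\|_F$. So $|a_\pi|\le\|c\|_F^{2N}$. Finally, $\E\tr(Z_0Z_0^\top)^N$ is the sum of the $b_\pi$ over a larger set of pairings.
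\end{proof}

\textbf{Step 2: Large $n$.} We have $\Delta=n^{-1}\sum_i\wick{X_i\otimes X_i}$. For $N\ge q$, Lemma~\ref{lem:mom} gives
\[
\E\|\Delta\|^{2N}\le n^{-N}q^2\,\E\|X_1\|^{4N}\le(CN/\sqrt n)^{2N}.
\]
Take $N=\lceil c\theta_0q\sqrt n\rceil$ with $c=c(\eta)$ small. Markov's inequality proves (b).

Condition~\ref{c:design} is unchanged when the same multiple of the identity is subtracted from $A$ and $H$. We may thus assume $\tr H=0$, and then $\|A\ominus H\|_F^2=q_2\|A\|_F^2+q_1\|H\|_F^2$. In that case
\[
\frac1n\sum_i\|AX_i-X_iH\|_F^2=\frac1n\sum_i\|AX_i\|_F^2+\frac1n\sum_i\|X_iH\|_F^2-2\vect(A)^\top\Delta\,\vect(H).
\]
The last term is at most $\theta\|A\ominus H\|_F^2$ in absolute value. For $n\ge n_0(\eta)$, with the required probability, $\theta\le1/4$ and \eqref{eq:marg} holds with $K=2$. This proves (a) for $n\ge n_0$. For every $n$, the upper inequality in Condition~\ref{c:design} follows from the singular value bound and the triangle inequality.

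It remains to bound from below, for $n<n_0$, the quantity
\[
\gamma=\inf\Big\{\Big(\frac1n\sum_i\|AX_i-X_iH\|_F^2\Big)^{1/2}:\ \|A\ominus H\|_F=1\Big\}.
\]
In Steps 3--5, $n\ge3$ is fixed, $q_2\to\infty$ and $q_1/q_2\to\rho\in[1,n-1]$.

\textbf{Step 3: A gap in a free product.} The following argument is of the type used by Murray and von Neumann for free groups and by \citet{Av} for free products.

\begin{lemma}\label{lem:free}
Let $\varphi$ be a tracial state on a complex $*$-algebra, and let $\|\xi\|_2^2=\varphi(\xi^*\xi)$. Suppose that the algebra is generated by a unital copy $\mathbb M_n$ of the $n\times n$ matrices, a projection $P$ and a unital $*$-subalgebra $\mathcal B$, and that these three are free. Let $\alpha=\varphi(P)\in[1/n,1-1/n]$. There is $c_0=c_0(n,\alpha)\in(0,1/2]$ such that every $\xi$ commuting with $\mathbb M_n$ satisfies
\[
\|P\xi(1-P)\|_2\ge c_0\|\xi-\varphi(\xi)\|_2 .
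\]
\end{lemma}
\begin{proof}
Assume $\varphi(\xi)=0$ and $\|\xi\|_2=1$. Put $\kappa=\sqrt{\alpha(1-\alpha)}$ and $s=(P-\alpha)/\kappa$. A reduced word is a product of letters, each being $s$ or a centered element of $\mathbb M_n$ or $\mathcal B$, in which neighbors come from different algebras. By freeness, words with different patterns of algebras are orthogonal. For equal patterns, the inner product is the product of the inner products of the letters.

Let $\mathcal W$ be the closed span of the words that begin with $s$. It is invariant under right multiplication by $\mathbb M_n$. Choose an orthonormal basis $u_1,\dots,u_{n^2}$ of $\mathbb M_n$ consisting of unitaries. For $a\ne b$ the element $u_b^*u_a$ is centered, so $u_b^*u_a\mathcal W\perp\mathcal W$. The $n^2$ spaces $u_a\mathcal Wu_a^*$ are therefore orthogonal. Since $u_a\xi u_a^*=\xi$, the projections of $\xi$ onto them have equal norms. Hence its projection onto $\mathcal W$ has norm at most $1/n$. The same holds for the words that end with $s$.

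Write $\xi=\xi_0+s\xi_1+\xi_2s+s\xi_3s+zs$. Here $z$ is a scalar, and each $\xi_j$ is a combination of nonempty words that neither begin nor end with $s$. We have shown that
\[
\max(\|\xi_1\|_2^2,\|\xi_2\|_2^2)+\|\xi_3\|_2^2\le n^{-2},\qquad\|\xi_0\|_2^2\ge1-2n^{-2}.
\]
Any such combination $\xi'$ satisfies $\|P\xi'(1-P)\|_2=\kappa\|\xi'\|_2$. Also $Ps=(1-\alpha)P/\kappa$ and $s(1-P)=-\alpha(1-P)/\kappa$. Therefore
\[
\|P\xi(1-P)\|_2=\|\kappa\xi_0+(1-\alpha)\xi_1-\alpha\xi_2-\kappa\xi_3\|_2\ge\frac{\kappa\sqrt{n^2-2}-\sqrt{1+\kappa^2}}n=:c_0 .
\]
This is positive when $\kappa^2(n^2-3)>1$. For $n\ge3$ we have $\kappa^2(n^2-3)\ge(n-1)(1-3/n^2)\ge4/3$.
\end{proof}

\textbf{Step 4: Spectral norms off the span of short words.} Lemma~\ref{lem:free} applies to matrices $H$ that are fixed polynomials in the predictors, whereas the minimizer in $\gamma$ may depend on them arbitrarily. The next lemma closes this gap. It is a matrix analogue of the inequality of \citet{Haa}, and we shall apply it to high powers in the usual way.

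Put $x_i=X_i/\sqrt{q_2}$. For a word $w$ of even length $|w|=2k$, let $x_w=x_{w_1}^\top x_{w_2}\cdots x_{w_{2k-1}}^\top x_{w_{2k}}$, with $x_\emptyset=I_{q_2}$. The norms $\|x_i\|$ have bounded moments, and each $q_2^{-1}\tr x_w$ converges to a constant in every $L^r$.

\begin{lemma}\label{lem:transfer}
Let $\cP$ be a linear combination, with fixed coefficients, of the matrices $x_w\otimes x_{w'}$ with $|w|,|w'|\le2m$. Let $\Pi_m$ project onto the span of $\{\vect(x_u):|u|\le4m\}$. Then $q_2^{-1}\|\cP\|_F$ converges in probability to a constant $\ell$, and
\[
\|(I-\Pi_m)\cP\|\le8(m+1)^4\ell+o_P(1).
\]
Moreover, the Gram matrix $(q_2^{-1}\langle x_u,x_{u'}\rangle)_{|u|,|u'|\le4m}$ has a nonsingular limit.
\end{lemma}
\begin{proof}
Draw a matrix product as a strand of letters. Pairing two equal letters deletes them, joins row end to row end and column end to column end, and contributes a factor $1/q_2$. An open strand that results is again some $x_u$. A closed strand contributes $q_1$ or some $\tr x_u$. Each pair adds at most one closed strand, and it adds none if its letters lie on different strands. This has three consequences.

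First, $\wick{x_w}=\psi_w+o(1)$ in spectral norm and in every $L^r$. Here $\psi_w$ is $x_w$ plus a fixed linear combination of shorter words.

Second,
\begin{equation}\label{eq:orth}
q_2^{-1}\langle\psi_w,\psi_{w'}\rangle\to\rho^{|w|/2}\,1\{w=w'\}.
\end{equation}
Indeed, $\E\langle\wick{x_w},\wick{x_{w'}}\rangle$ involves only complete pairings between the two words, so it vanishes unless $|w|=|w'|=2k$. Starting from one closed strand, the $2k$ pairs can leave $2k+1$ closed strands only if they do not cross. The only such pairing matches $w_j$ with $w_j'$ for every $j$, and it contributes $q_2(q_1/q_2)^k1\{w=w'\}$. The other pairings contribute $O(1)$. This proves \eqref{eq:orth}, and with it the claim about the Gram matrix.

Third, for $|w|,|w'|\le2m$,
\begin{equation}\label{eq:cross}
\big\|(I-\Pi_m)\big(\wick{x_w\otimes x_{w'}}-\wick{x_w}\otimes\wick{x_{w'}}\big)\big\|=o_P(1).
\end{equation}
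The difference is a sum over the partial pairings in which some pair joins the two words. Apply that pair first. It adds no closed strand, so each term is $O_P(1/q_2)$ times a matrix formed from two open strands. According to how these connect the four ends, the matrix is $x_u\otimes x_{u'}$, or this times the flip of the tensor factors, or $\vect(x_u)\vect(x_{u'})^\top$. The first two have norm $O_P(1)$. The third is annihilated by $I-\Pi_m$. This proves \eqref{eq:cross}.

Now expand $\cP=\sum c_{ww'}\rho^{-(|w|+|w'|)/4}\psi_w\otimes\psi_{w'}$. By \eqref{eq:orth}, $\ell=\|c\|_F$. By \eqref{eq:cross},
\[
\|(I-\Pi_m)\cP\|\le\sum_{0\le k,l\le m}\|Z_{kl}\|+o_P(1),\qquad Z_{kl}=\rho^{-(k+l)/2}\sum_{|w|=2k,\,|w'|=2l}c_{ww'}\wick{x_w\otimes x_{w'}} .
\]
Lemma~\ref{lem:mom} reduces $Z_{kl}$ to the single-matrix products $\wick{(x_1^\top x_1)^k}$. By \eqref{eq:orth}, the corresponding $\psi_w$ is the monic orthogonal polynomial of degree $k$ for the Marchenko--Pastur law, evaluated at $x_1^\top x_1$. In terms of the Chebyshev polynomials $U_k$ of the second kind, this polynomial is
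\[
z\mapsto\rho^{k/2}\{U_k(y)+\rho^{-1/2}U_{k-1}(y)\},\qquad y=\frac{z-1-\rho}{2\sqrt\rho}.
\]
Since $\rho\ge1$, the law is supported on $|y|\le1$, where the polynomial is bounded by $(2k+1)\rho^{k/2}$.

Fix any tolerance. By Gaussian concentration, outside an event of probability $O(e^{-cq_2})$, the spectrum of $x_1^\top x_1$ is within that tolerance of the support, and its first $k$ moments are within it of their limits. Always $\|\wick{(x_1^\top x_1)^k}\|\le C_k(1+\|x_1\|)^{2k}$, and this bound has bounded $L^r$ norm for $r=O(\ln q_2)$. Hence, for $N=\lceil\ln q_2\rceil$, the $L^{4N}$ norm of $\|\wick{(x_1^\top x_1)^k}\|$ is at most $(2k+1)\rho^{k/2}+o(1)$. The matrices in Lemma~\ref{lem:mom} have size $q_2^2\le e^{2N}$, so
\[
(\E\|Z_{kl}\|^{2N})^{1/(2N)}\le e\,\ell\,(2k+1)(2l+1)+o(1).
\]
By Markov's inequality, $\|Z_{kl}\|$ exceeds $e$ times this bound with probability at most $e^{-2N}$. Summing over $k$ and $l$ completes the proof.
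\end{proof}

\textbf{Step 5: A gap for finite matrices.} Let $\mathbf x=[x_1,\dots,x_n]$ and $W=\mathbf x^\top\mathbf x$. Let $P$ project onto the range of $W$. It is a uniformly distributed projection of rank $q_1$ in $\R^{nq_2}$. Denote its $q_2\times q_2$ blocks by $P_{ij}$, and define
\[
\cL H=\frac1n\sum_{i,j}P_{ij}H(I-P)_{ji},\qquad\text{so that}\qquad\langle H,\cL H\rangle=\frac1n\|P(I_n\otimes H)(I-P)\|_F^2 .
\]
The operator $\cL$ is self-adjoint, $0\preceq\cL\preceq I$, and $\cL I_{q_2}=0$. We show that for some $\epsilon>0$, with probability tending to one,
\begin{equation}\label{eq:gap}
\langle H,\cL H\rangle\ge\epsilon\|H\|_F^2\quad\text{whenever }\tr H=0 .
\end{equation}

Let $\Xi,\Xi'$ be $nq_2\times nq_2$ matrices with independent $N(0,1/q_2)$ entries, independent of each other and of $P$. Then $(P,W)$ has the law of $(P,P\Xi^\top\Xi P)$, because $W$ and $P\Xi^\top\Xi P$ are both orthogonally invariant and have the same eigenvalue law. Let $\zeta$ be the first diagonal block of $\Xi'$. Independent orthogonally invariant families are asymptotically free from each other and from deterministic matrices \citep{Voi,CS}. So $\mathbb M_n\otimes I$, $P$ and $\{\Xi,\Xi'\}$ are asymptotically free, in probability.

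Let $H$ be a fixed polynomial in $\zeta$ and in the blocks of $P$ and $W$. Then $I_n\otimes H$ is a fixed polynomial in these three families, and it commutes with the first. Lemma~\ref{lem:free}, with $\alpha=\rho/n$ and $g=c_0^2$, gives
\begin{equation}\label{eq:poly}
q_2^{-1}\langle H,\cL H\rangle\ge g\{q_2^{-1}\|H\|_F^2-(q_2^{-1}\tr H)^2\}-o_P(1).
\end{equation}
We draw two conclusions.

First, take $H=f(\cL)\zeta$ for a real polynomial $f$. Then $q_2^{-1}\tr H=f(0)q_2^{-1}\tr\zeta\to0$. Since $\zeta$ is Gaussian and independent of $\cL$, \eqref{eq:poly} says that $\int(z-g)f(z)^2\,d\mu(z)\ge0$, where $\mu$ is the limiting spectral distribution of $\cL$. As $f$ is arbitrary, $\mu$ is supported in $[g,1]$.

Second, on the span of finitely many words the quadratic forms in \eqref{eq:poly} converge, and the limiting Gram matrix is nonsingular. So, for each fixed $m$,
\begin{equation}\label{eq:short}
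\langle H,\cL H\rangle\ge(g-o_P(1))\|H\|_F^2\quad\text{uniformly over traceless $H$ in the range of $\Pi_m$.}
\end{equation}

Put $\epsilon=g^2/100$. As $\rho<n$, the nonzero eigenvalues of $W$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. So there is a fixed polynomial $f$, of degree $b$ say, with $\|f(W)-P\|\le\epsilon/3$. Define $\cL'$ like $\cL$, with $f(W)$ in place of $P$. It is self-adjoint and $\|\cL'-\cL\|\le\epsilon$. Lemma~\ref{lem:transfer} applies to $\cP=(I-\cL')^m$, with $mb$ in place of $m$. By the first conclusion and Weyl's inequality, $\ell\le(1-3g/4)^m$.

Suppose that \eqref{eq:gap} fails. Then $\cL$ has a traceless unit eigenvector $H$ with eigenvalue below $\epsilon$, and $\|\cL'H\|_F\le2\epsilon$. Let $H'$ be the projection of $H$ onto the eigenspaces of $\cL'$ with eigenvalue at most $g/2$. Then $\|H-H'\|_F\le4\epsilon/g=g/25$. Also $H'=\cP H''$ for some $H''$ with $\|H''\|_F\le(1-g/2)^{-m}$. Hence
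\[
\|(I-\Pi_{mb})H\|_F\le\frac g{25}+8(mb+1)^4\Big(\frac{1-3g/4}{1-g/2}\Big)^m+o_P(1).
\]
For a large fixed $m$, this is at most $g/20$ with probability tending to one. The matrix $\Pi_{mb}H$ is traceless, because $I_{q_2}$ lies in the range of $\Pi_{mb}$. So \eqref{eq:short} gives
\[
\frac g{10}=\sqrt\epsilon\ge\|\cL^{1/2}H\|_F\ge\sqrt g\Big(1-\frac g{20}\Big)-\frac g{20}-o_P(1).
\]
Since $g\le1/4$, this event has probability tending to zero. This proves \eqref{eq:gap}.

\textbf{Step 6: All aspect ratios.} Fix $n\ge3$. Call $\rho>0$ \emph{good} if, along every sequence with $q_2\to\infty$ and $q_1/q_2\to\rho$, there is $c>0$ with $\mathbb P(\gamma\ge c)\to1$.

For $0<\rho<n$, being good is equivalent to \eqref{eq:gap}. To see this, note that with probability tending to one the $q_1$ singular values of $\mathbf x$ lie between two positive constants. Let $\tr H=0$, and put
\[
r(A,H)=\|A\mathbf x-\mathbf x(I_n\otimes H)\|_F=q_2^{-1/2}\Big(\sum_i\|AX_i-X_iH\|_F^2\Big)^{1/2}.
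\]
Then
\[
\min_Ar(A,H)=\|\mathbf x(I_n\otimes H)(I-P)\|_F\asymp\langle H,\cL H\rangle^{1/2},\qquad\|A\|_F\lesssim r(A,H)+\|H\|_F .
\]
Thus $r(A,H)\gtrsim\|A\|_F+\|H\|_F$ holds for all such pairs exactly when \eqref{eq:gap} does, up to constants.

By Step 5, every $\rho\in[1,n-1]$ is good. Transposing the predictors shows that $\rho$ is good if and only if $1/\rho$ is. Replacing $(P,H)$ by $(I-P,H^\top)$ leaves \eqref{eq:gap} unchanged, and $I-P$ is uniformly distributed of rank $nq_2-q_1$. So $\rho\in(0,n)$ is good if and only if $n-\rho$ is. This is the reflection of \citet{BGP}, applied here to an inequality.

Now let $\rho>n-1$ and $\rho+1/\rho<n$. Then $\rho$ is good if $\rho'=1/(n-\rho)$ is, and $1<\rho'<\rho$. The map $z\mapsto1/(n-z)$ has no fixed point in $[n-1,\rho]$, so its iterates enter $[1,n-1]$ after finitely many steps. Hence every $\rho$ with $\rho+1/\rho<n$ is good.

Finally, there are $q_0$ and $c>0$, depending only on $\eta$, such that the median of $\gamma$ is at least $c$ for all admissible $(n,q_1,q_2)$ with $n<n_0$ and $q\ge q_0$. Otherwise the medians would tend to zero along a sequence with $n$ fixed, $q\to\infty$ and $q_1/q_2\to\rho$, where $\rho+1/\rho\le n-\eta$. Such a $\rho$ is good, which is a contradiction. As a function of the predictors, $\gamma$ is Lipschitz with constant $n^{-1/2}(q_1^{-1/2}+q_2^{-1/2})$. Gaussian concentration gives $\mathbb P(\gamma<c/2)\le e^{-c'nq}$. The finitely many cases with $n<n_0$ and $q<q_0$ are absorbed into $C$. This proves (a). \qed

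\subsection{Proof of Corollary~\ref{cor}}
Enlarge $K$ so that Theorem~\ref{thm:design}(a) applies, and let $C_1$ be the resulting constant of Theorem~\ref{thm:main}. Take $t=p$ and $C_0=\sqrt2\,C_1$. Let $n_1$ be given by Theorem~\ref{thm:design}(b) for $\theta_0=1/C_1$. For $C$ large enough, $n\sigma^2\ge C\tau^2pq$ implies $\sigma\ge C_1\sqrt{n_1}\,\lambda$. Case (i) of Theorem~\ref{thm:main} then holds if $n<n_1$, and case (ii) holds with the stated probability if $n\ge n_1$. Apply that theorem conditionally on the design. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
(a) In the first case, the solutions $(A,H)$ of $AX_i=X_iH$, $i\le n$, form a space of dimension at least $q_1^2+q_2^2-nq_1q_2\ge2$. In the second case, suppose first that $X_1$ is invertible. Every $H$ commuting with $X_1^{-1}X_2$ gives a solution with $A=X_1HX_1^{-1}$, so the dimension is at least $q\ge2$. This extends to singular $X_1$, since the dimension of a kernel cannot drop in a limit.

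Choose a solution that is not a multiple of $(I,I)$. For small $u\ne0$, put $\beta_{1k}'=\beta_{1k}(I+uA)$ and $\beta_{2k}'=\beta_{2k}(I+uH)^{-\top}$. Then $\nu'(X)=\nu((I+uA)X(I+uH)^{-1})$. The map $X\mapsto\nu(X)$ is injective, so $\nu'(X)=\nu(X)$ exactly when $AX=XH$. This holds for each $X_i$ but not for all $X$.

(b) Consider sign matrices $\omega$ of size $(p_1-dq_1)\times dq_1$. They have $L$ entries, where $L\ge16$ and $L\ge dp_1q_1/2$. At least half of them satisfy $\|\omega\|\le C_2\sqrt{p_1}$, for an absolute constant $C_2$ \citep[Theorem~4.4.5]{Ver}. By Hoeffding's inequality, a Hamming ball of radius $L/8$ contains at most a fraction $e^{-9L/32}$ of all sign matrices. So we can select at least $e^{L/5}$ matrices that satisfy the norm bound and are at mutual Hamming distance at least $L/8$. Put
\[
B_1^\omega=\sqrt{\frac\sigma{q_1}}\begin{bmatrix}I\\ h\omega/\sqrt{p_1}\end{bmatrix},\qquad B_2=\sqrt{\frac\sigma{q_2}}\begin{bmatrix}I\\0\end{bmatrix},\qquad h=\frac{c_1r}{\sqrt d},\quad c_1\le\frac1{C_2}.
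\]
Condition~\ref{c:factor} holds for these factors. By \eqref{eq:marg}, the Kullback--Leibler divergence between two of the models is at most $2Kn\sigma^2h^2L/(\tau^2p_1q_1)$. This is at most $L/20$ for small $c_1=c_1(K)$. By Fano's inequality, every rule for identifying $\omega$ errs with probability at least $1/2$ for some $\omega$.

In suitable orthonormal coordinates, the span of $\cV^\omega$ is the graph of $\Omega=h\ul\omega/\sqrt{p_1q_1}$, and $\|\Omega\|\le1$. Two distinct selected matrices satisfy $\|\Omega-\Omega'\|_F\ge h\sqrt d/2$. Moreover, $\|\nu^\omega-\nu^{\omega'}\|_F=\sigma\|\Omega-\Omega'\|_F$ and
\[
\|\sin\Theta(\cV^\omega,\cV^{\omega'})\|_F=\|(I+\Omega'\Omega'^\top)^{-1/2}(\Omega-\Omega')(I+\Omega^\top\Omega)^{-1/2}\|_F\ge\tfrac12\|\Omega-\Omega'\|_F .
\]
An estimate within half of these separations identifies $\omega$, which proves both bounds. The claim for $\cU$ follows by transposition. \qed

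\end{document}
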